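# DISCRETE APPROXIMATIONS OF A CONTROLLED SWEEPING PROCESS WITHOUT RELAXATION OR QUALIFICATION CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Bolza problem for the sweeping process over a controlled polyhedron. The explicit Euler scheme is supplemented by a cross-complementarity condition and by growing bounds on multipliers and velocities. We prove that optimal solutions of the resulting penalized problems converge strongly in $W^{1,2}$ to any prescribed intermediate local minimizer, provided that the running cost is continuous and that either it grows at most quadratically in the velocities or the minimizer is Lipschitzian. No relaxation stability or constraint qualification is needed, and the terminal cost is merely lower semicontinuous. If the running cost satisfies a Lipschitz condition with quadratic bounds and the minimizer has a derivative of bounded variation, the error is $O(h^{1/3})$ for the best multiplier bound, and $O(h^{1/2})$ under positive linear independence. Both orders are sharp for this scheme.

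**Key words:** optimal control, sweeping process, controlled polyhedra, discrete approximations, error estimates, endpoint constraints.

**AMS subject classifications:** 49M25, 49J53, 49J45, 65K15.

## 1 Introduction

The sweeping process of Moreau [11] describes a point pushed by a moving convex set. Colombo, Henrion, Hoang and Mordukhovich [3] took this set to be a polyhedron whose faces act as controls. Their problem $(P)$ is to minimize

$$J[z]:=\varphi\big(x(T)\big)+L[z],\qquad L[z]:=\int_0^T\ell\big(t,z(t),\dot z(t)\big)\,dt, \tag{1.1}$$

over triples $z=(x,u,b)\colon[0,T]\to\mathbb R^n\times\mathbb R^{nm}\times\mathbb R^m$ satisfying

$$\begin{cases}\dot x(t)\in-N\big(x(t);C(t)\big)\ \text{ a.e.},\quad x(0)=x_0\in C(0),\\ C(t):=\{x\mid\langle u_i(t),x\rangle\le b_i(t),\ i=1,\ldots,m\},\quad\|u_i(t)\|=1.\end{cases} \tag{1.2}$$

We call the $W^{1,2}$ solutions $z$ of (1.2) *trajectories*. As in [3], the values $u(0)$ and $b(0)$ are not prescribed.

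The main result of [3], Theorem 4.6, states that optimal solutions of penalized Euler discretizations converge in $W^{1,2}$ to a given intermediate local minimizer $\bar z$. Its assumptions include the following:

- $\bar z$ is a *relaxed* minimizer, i.e., it keeps its cost and its local optimality when $\ell$ is convexified in the velocities;
- the positive linear independence constraint qualification (PLICQ) holds along $\bar z$;
- $\varphi$ is continuous at $\bar x(T)$, which excludes active endpoint constraints;
- through the use of [3, Theorem 3.1], $\bar x\in W^{2,\infty}$ and the inclusion holds at all mesh points.

The method was developed further in [4, 7]. The closest results are those of Cao, Colombo, Mordukhovich and Nguyen [2] and of Henrion, Jourani and Mordukhovich [6], both obtained under a uniform Slater condition. The former treats relaxed minimizers with derivatives of bounded variation; it also allows additive perturbations, which are not considered here. The latter treats Lipschitzian minimizers and admits endpoint constraints, which are perturbed in the discrete problems.

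Our main result, Theorem 4.2, removes all four of the listed assumptions. The terminal cost is any lower semicontinuous (l.s.c.) extended-real-valued function, so closed endpoint constraints are kept exactly. We require $\ell$ to be finite and continuous, and to grow at most quadratically in the velocities unless $\bar z$ is Lipschitzian. This is more than is stated for $\ell$ in [3], and Example 4.3 shows why it is needed. We also restrict the Euler scheme: a face may push during a step only if it is active at *both* ends of the step, and multipliers and velocities obey bounds that tend to infinity. Some restriction is unavoidable, since the unrestricted scheme can fail at a smooth global minimizer of a quadratic cost (Example 6.3).

The second result is quantitative. Let $h$ be the step and $\Lambda$ the multiplier bound. If $\dot{\bar z}$ has bounded variation and $\ell$ satisfies the Lipschitz condition (H3) below, Theorem 5.1 bounds the $W^{1,2}$ error of discrete optimal solutions by a multiple of

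$$\Lambda^{-1/2}+\Lambda h.$$

No qualification or second-order condition is used. Each of the two terms is attained, so $h^{1/3}$ is the best order that the scheme guarantees. Under PLICQ the sharp order is $h^{1/2}$. We know of no earlier error estimates for discrete optimal solutions of $(P)$.

The proofs rest on approximation in both directions, from continuous to discrete trajectories and back, with $x(T)$ unchanged. For Lipschitzian inclusions with a free endpoint the way back is classical, by Filippov's theorem. That theorem does not apply to (1.2), and we use instead the freedom to tilt the normals $u_i$.

Section 2 introduces suitable coordinates, and Section 3 contains the two approximation theorems. Sections 4 and 5 treat convergence and its rate. Section 6 returns to the unrestricted scheme. For semiconvex running costs of quadratic growth and a large enough penalty weight, it proves convergence of almost optimal solutions without PLICQ.

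Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_p$ is the $L^p$ norm, and

$$\|z\|_{1,1}:=\|z(0)\|+\|\dot z\|_1,\qquad\|z\|_{1,2}^2:=\|z(0)\|^2+\|\dot z\|_2^2.$$

For $\lambda\in\mathbb R^m_+$ we put $|\lambda|:=\sum_i\lambda_i$. The letter $M$ denotes constants that may change from line to line. They depend neither on the mesh nor on the discrete trajectory considered.

## 2 Sweeping Trajectories in Slack Coordinates

Define the slacks $s_i(z):=b_i-\langle u_i,x\rangle$. The normal cone to a polyhedron is always generated by the active normals. Hence an arc $z\in W^{1,2}$ with $x(0)=x_0$ and $\|u_i\|\equiv1$ is a trajectory if and only if

$$\dot x=-\sum_{i=1}^m\lambda_iu_i,\qquad\lambda_i\ge0,\quad s_i\ge0,\quad\lambda_is_i=0\quad\text{a.e.} \tag{2.1}$$

for some $\lambda(\cdot)$. By measurable selection we take $\lambda$ measurable, with $\lambda=0$ if $x$ is constant. It need not be integrable.

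The proof of [3, Theorem 3.1] adjusts $b$ so as to preserve the slacks. We build on this idea by treating the slacks as independent variables. For $y=(x,w,s)$ with all $w_i\ne0$ put

$$\Phi(y):=(x,u,b),\qquad u_i:=w_i/\|w_i\|,\quad b_i:=s_i+\langle u_i,x\rangle.$$

Call an arc $y\in W^{1,2}$ *admissible* if $x(0)=x_0$, no $w_i$ vanishes, and (2.1) holds with $w_i$ in place of $u_i$. Then $\Phi(y)$ is a trajectory, with multipliers $\lambda_i\|w_i\|$. Since $\Phi$ is smooth, any two arcs with values in a fixed compact subset of its domain satisfy the pointwise estimates

$$\|\Phi(y)-\Phi(y')\|\le M\|y-y'\|,\qquad\Big\|\frac d{dt}\big(\Phi(y)-\Phi(y')\big)\Big\|\le M\big(\|\dot y-\dot y'\|+\|y-y'\|\,\|\dot y'\|\big). \tag{2.2}$$

Recall that PLICQ holds at a point $z$ if $\lambda=0$ is the only $\lambda\in\mathbb R^m_+$ with $\sum_i\lambda_iu_i=0$ and $\lambda_is_i(z)=0$ for all $i$. The following consequence is well known.

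**Lemma 2.1 (multiplier bound).** *If PLICQ holds at every point of a compact set, then there is $\kappa>0$ such that $|\lambda|\le\kappa\|\sum_i\lambda_iu_i\|$ for all $z$ near this set and all $\lambda\in\mathbb R^m_+$ with $\lambda_is_i(z)=0$, $i=1,\ldots,m$.*

**Proof.** Otherwise take a violating sequence, normalize it by $|\lambda|=1$, and pass to the limit. This contradicts PLICQ. △

The next lemma restores the endpoint by a linear deformation. Its estimates do not involve the multipliers.

**Lemma 2.2 (endpoint correction).** *Let $y^k=(x^k,w^k,s^k)\to\bar y=(\bar x,\bar u,\bar s)$ in $W^{1,2}$, where $x^k(0)=x_0$ and $\bar x$ is nonconstant. Let measurable maps $\vartheta_k\colon[0,T]\to[0,T]$ converge uniformly to the identity. Then for large $k$ there are smooth matrix functions $A_k$ such that the arcs $\hat y^k=(\hat x^k,\hat w^k,s^k)$ given by*

$$\hat x^k(t):=x_0+\int_0^tA_k(\vartheta_k(\tau))\,\dot x^k(\tau)\,d\tau,\qquad\hat w_i^k:=A_kw_i^k$$

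*satisfy $\hat y^k(0)=y^k(0)$, $\hat x^k(T)=\bar x(T)$, and*

$$\|\dot{\hat y}^k-\dot y^k\|\le M\|y^k-\bar y\|_{1,1}\big(1+\|\dot y^k\|\big)\quad\text{a.e.}$$

**Proof.** Choose a smooth $\gamma\colon[0,T]\to\mathbb R^n$ with $\gamma(0)=0$ and $\int_0^T\langle\gamma,\dot{\bar x}\rangle\,dt=1$. Put

$$c_k:=\frac{\bar x(T)-x^k(T)}{\int_0^T\langle\gamma\circ\vartheta_k,\dot x^k\rangle\,dt},\qquad A_k(t)\xi:=\xi+\langle\gamma(t),\xi\rangle c_k.$$

The denominator tends to $1$, so $\|c_k\|\le2\|y^k-\bar y\|_{1,1}$ for large $k$. All the assertions follow by substitution. △

## 3 Discrete Approximations of the Sweeping Inclusion

Let $h=h_k:=T/k$, $t_j:=jh$, and $I_j:=[t_j,t_{j+1}]$. We identify a discrete arc $(z_j)_{j=0}^k$ with its piecewise linear extension and write $s_{ji}:=s_i(z_j)$.

The set $\mathcal E_k$ of *Euler trajectories* consists of the discrete arcs with initial state $x_0$, with $\|u_{ji}\|=1$ and $s_{ji}\ge0$ at all nodes, and with

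$$x_{j+1}=x_j-h\sum_{i=1}^m\lambda_{ji}u_{ji},\qquad\lambda_{ji}\ge0,\quad\lambda_{ji}s_{ji}=0\qquad(j<k). \tag{3.1}$$

This is the discrete inclusion of [3]. Fix numbers $\Lambda=\Lambda_k$ such that

$$\Lambda_k\to\infty,\qquad\Lambda_kh_k\to0. \tag{3.2}$$

Let $\mathcal Z_k$ be the set of Euler trajectories whose multipliers can be chosen so that, in addition,

$$\lambda_{ji}s_{j+1,i}=0,\qquad|\lambda_j|\le\Lambda_k\qquad(j<k). \tag{3.3}$$

Conditions like the first one are known as *cross-complementarity*. They are used on variable meshes to detect switches [1, 12], also for sweeping processes [13]. Here the mesh is fixed and the purpose is different.

Denote by $\mathcal I_k$ piecewise linear interpolation at the nodes. It replaces a derivative by its cell averages, and so does not increase the $L^p$ norms of derivatives. Moreover, $\mathcal I_kz\to z$ in $W^{1,2}$, and $\|\mathcal I_kz-z\|_{1,1}\le h\operatorname{var}(\dot z)$.

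**Theorem 3.1 (from continuous to discrete trajectories).** *Let $\bar z$ be any trajectory, and let $R_k\in(0,\infty]$ tend to $\infty$. For large $k$ there are $z^k\in\mathcal Z_k$ with*

$$z^k(0)=\bar z(0),\qquad x^k(T)=\bar x(T),\qquad\|\dot z^k\|_\infty\le R_k,\qquad\|z^k-\bar z\|_{1,2}\to0.$$

*If $\bar z$ is Lipschitzian, they can be chosen with $\|\dot z^k\|_\infty\le M$. If $\dot{\bar z}$ has bounded variation, we can require in addition that $\|z^k-\bar z\|_{1,1}\le M/\Lambda_k$, and that $\|z^k-\bar z\|_{1,1}\le Mh_k$ when PLICQ holds along $\bar z$.*

**Proof.** Let $\bar y:=(\bar x,\bar u,s(\bar z))=(\bar x,\bar u,\bar s)$, and let $\bar\lambda$ be a multiplier in (2.1).

*Step 1: reduction.* We shall construct arcs $y^k=(x^k,w^k,s^k)$ with $y^k(0)=\bar y(0)$ and $s^k\ge0$, and vectors $\lambda_j\in\mathbb R^m_+$, such that

$$\dot x^k=-\sum_i\lambda_{ji}w_i^k(t_j)\ \text{ on }I_j,\qquad\lambda_{ji}s_i^k(t_j)=\lambda_{ji}s_i^k(t_{j+1})=0,\qquad|\lambda_j|\le\Lambda/2. \tag{3.4}$$

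These arcs will satisfy $\|\dot y^k\|_\infty\le\sqrt{R_k}$ and will have, relative to $\bar y$, the convergence and the bounds claimed in the theorem. If $\bar x$ is constant, they will have $x^k\equiv x_0$.

This suffices. For nonconstant $\bar x$, apply Lemma 2.2 with $\vartheta_k=t_j$ on $[t_j,t_{j+1})$. It preserves (3.4) and, up to constant factors, all the estimates. So we may assume $x^k(T)=\bar x(T)$. For large $k$, the arc $z^k:=\mathcal I_k\Phi(y^k)$ belongs to $\mathcal Z_k$, with multipliers $\lambda_{ji}\|w_i^k(t_j)\|$. We have $\|\dot z^k\|_\infty\le M\|\dot y^k\|_\infty$, and (2.2) gives

$$\|z^k-\bar z\|_{1,p}\le M\|y^k-\bar y\|_{1,p}+\|\mathcal I_k\bar z-\bar z\|_{1,p},\qquad p=1,2.$$

*Step 2: general trajectories.* For $\nu\in\mathbb N$ take a piecewise linear interpolant $(w^\nu,p^\nu)$ of $(\bar u,\bar s)$ that lies within $\nu^{-2}$ of it, both uniformly and in $W^{1,2}$. Let $\psi_\nu$ be the continuous function equal to $0$ on $[0,2/\nu]$, equal to the identity on $[4/\nu,\infty)$, and affine in between. Put

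$$s_i^\nu:=\psi_\nu(p_i^\nu),\qquad\lambda^\nu:=\bar\lambda\,\mathbf 1_{\{|\bar\lambda|\le\nu\}},\qquad x^\nu(t):=x_0-\int_0^t\sum_i\lambda_i^\nu w_i^\nu\,d\tau.$$

Then $\dot x^\nu$ differs from $\dot{\bar x}\,\mathbf 1_{\{|\bar\lambda|\le\nu\}}$ by at most $1/\nu$, so $x^\nu\to\bar x$ in $W^{1,2}$.

Next, $\dot s_i^\nu=\theta_i^\nu\dot p_i^\nu$, where $0\le\theta_i^\nu\le2$ and $\theta_i^\nu(t)=1$ for large $\nu$ whenever $\bar s_i(t)>0$. Since $\dot{\bar s}_i=0$ a.e. on $\{\bar s_i=0\}$, dominated convergence yields $\dot s^\nu\to\dot{\bar s}$ in $L^2$. Also $s^\nu(0)=\bar s(0)$ for large $\nu$.

Fix $\nu$. Let $\lambda_j$ be the mean of $\lambda^\nu$ over $I_j$, and define $x^{\nu,k}$ by the first equation of (3.4) with normals $w^\nu$. Its derivative differs from that of $\mathcal I_kx^\nu$ by at most $\nu h\|\dot w^\nu\|_\infty$. Hence $x^{\nu,k}\to x^\nu$ in $W^{1,2}$ as $k\to\infty$. If $\lambda_{ji}>0$, then $\bar s_i$ vanishes somewhere in $I_j$. Once $h\|\dot p^\nu\|_\infty\le1/\nu$, this gives $p_i^\nu\le2/\nu$ and thus $s_i^\nu=0$ on all of $I_j$.

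Now take $y^k:=(x^{\nu,k},w^\nu,s^\nu)$ with $\nu=\nu(k)\to\infty$ slowly enough. If $\bar z$ is Lipschitzian, the estimates above also bound $\dot y^k$ uniformly.

*Step 3: derivatives of bounded variation.* Here $\dot{\bar y}$ has bounded variation, and we use its right-continuous representative. Extend $v:=-\dot{\bar x}$ by zero to $t<0$. With $\beta:=2/\Lambda$ put

$$q(t):=\int_{t-\beta}^tv\,d\tau,\qquad w_i^k:=\bar u_i+q.$$

Then $q(0)=0$, $\|\dot q\|_\infty\le M$, and $\|\dot q\|_1\le M\beta$. For $1\le j<k$ pick $\tau_j\in(t_j,t_j+h^2)$ at which $\dot{\bar y}$ is continuous and (2.1) holds. Set

$$\lambda_0:=0,\qquad\lambda_j:=\frac{\bar\lambda(\tau_j)}{1+\beta|\bar\lambda(\tau_j)|}.$$

Thus $|\lambda_j|\le1/\beta=\Lambda/2$. With $\theta_j:=\beta|\lambda_j|\in[0,1]$ we have

$$\sum_i\lambda_{ji}w_i^k(\tau_j)=(1-\theta_j)\,v(\tau_j)+\theta_j\,\frac{q(\tau_j)}\beta. \tag{3.5}$$

The right side is an average of values of $v$ on $[t_j-\beta,t_{j+1}]$. Evaluating $w^k$ at $t_j$ instead of $\tau_j$ changes the left side by at most $M\Lambda h^2\le Mh$. Therefore the arc $x^k$ defined by (3.4) satisfies

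$$\|\dot x^k-\dot{\bar x}\|\le\operatorname{var}\big(v;[t_j-\beta,t_{j+1}]\big)+Mh\quad\text{on }I_j,\ j\ge1.$$

These intervals overlap at most $\beta/h+2$ times, and the cell $I_0$ contributes at most $Mh$ to the $L^1$ error. Hence $\|\dot x^k\|_\infty\le M$ and $\|\dot x^k-\dot{\bar x}\|_1\le M(\beta+h)\le M/\Lambda$.

Obtain $s_i^k$ from $\mathcal I_k\bar s_i$ by setting to zero the nodal values at both ends of each cell with $\lambda_{ji}>0$. On such a cell, $\tau_j$ is an interior zero of the nonnegative function $\bar s_i$. So $\dot{\bar s}_i(\tau_j)=0$, and $\bar s_i\le h\operatorname{var}(\dot{\bar s}_i;I_j)$ on $I_j$. The nodal changes thus add up to at most $Mh$. This gives $\|\dot s^k\|_\infty\le M$ and $\|s^k-\bar s\|_{1,1}\le Mh$. The initial value is unchanged because $\lambda_0=0$.

Finally, under PLICQ the vectors $\bar\lambda(\tau_j)$ are uniformly bounded by Lemma 2.1. The same construction with $\beta=0$, $q=0$, and without the last term of (3.5) then has error at most $Mh$. △

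We turn to the opposite direction, which is where (3.3) is needed. Let $z\in\mathcal Z_k$ have multipliers $\lambda_j$. Call a measurable $\mu\colon[0,T]\to\mathbb R^m_+$ *compatible* with $z$ if, together with its *residual* $r:=\dot x+\sum_i\mu_iu_i$, it satisfies

$$\mu_i=0\ \text{ if }\lambda_{ji}=0,\qquad\tfrac12|\lambda_j|\le|\mu|\le2|\lambda_j|,\qquad\|r\|\le h|\lambda_j|\,\|\dot z\|\quad\text{a.e. on each }I_j. \tag{3.6}$$

The step function $\mu=\lambda_j$ is compatible, since its residual is $\sum_i\lambda_{ji}(u_i(t)-u_{ji})$. A better choice is made in Section 5.

**Theorem 3.2 (from discrete to continuous trajectories).** *Let $\mathcal B\subset W^{1,2}$ be bounded and let $k$ be large. Take $z\in\mathcal Z_k\cap\mathcal B$ and a compatible $\mu$ with residual $r$, and put $\omega:=h\|\dot z\|_\infty$. Then $\omega\le M\sqrt h$, and there is a Lipschitzian trajectory $\tilde z$ with $\tilde x(T)=x(T)$ such that*

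$$\|\tilde z-z\|_{1,1}\le M(\omega+\|r\|_1),\qquad\|\tilde z-z\|_{1,2}\le M(\omega+\Lambda h), \tag{3.7}$$

$$\|\tilde z-z\|_\infty+\|\dot{\tilde z}-\dot z\|_\infty\le M\Lambda h\,(1+\|\dot z\|_\infty)^2. \tag{3.8}$$

*If $|\lambda_j|\le\kappa\|\dot x\|$ on each $I_j$, then also $\|\tilde z-z\|_{1,2}\le M(1+\kappa)\,\omega$.*

**Proof.** As $\dot z$ is constant on cells, $\omega\le\sqrt h\,\|\dot z\|_2$. Let $s$ be the piecewise linear interpolant of the nodal slacks, and put $y:=(x,u,s)$. Then $\|\dot y\|\le M\|\dot z\|$ and $\|u_i(t)\|\ge1-\omega$. Since $z=\mathcal I_k\Phi(y)$, the velocity $\dot z$ is the cell average of $D\Phi(y)\dot y$. Hence

$$\Big\|\frac d{dt}\Phi(y)-\dot z\Big\|\le M\omega\|\dot z\|. \tag{3.9}$$

By (3.1), (3.3) and (3.6), we have $\mu_is_i=0$ a.e.

We shift all normals by the same vector

$$c:=-\int_0^Tr\,dt\Big/\int_0^T|\mu|\,dt.$$

If $\mu=0$ a.e., then $r=0$ and we take $c=0$. Define $\tilde y:=(\tilde x,\tilde w,s)$ by

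$$\tilde w_i:=u_i+c,\qquad\tilde x(0):=x_0,\qquad\dot{\tilde x}:=-\sum_i\mu_i\tilde w_i=\dot x-r-|\mu|c.$$

The choice of $c$ gives $\tilde x(T)=x(T)$. From (3.6) we get $\|r\|\le2h|\mu|\,\|\dot z\|\le2\omega|\mu|$, and so $\|c\|\le2\omega$. Thus $\tilde y$ is admissible for large $k$, and $\tilde z:=\Phi(\tilde y)$ is a Lipschitzian trajectory.

Put $d:=\|r\|+|\mu|\,\|c\|$. Then

$$\|d\|_1\le2\|r\|_1,\qquad d\le5\omega|\lambda_j|\ \text{ on }I_j,\qquad\|d\|_2\le5\Lambda h\|\dot z\|_2. \tag{3.10}$$

The first two estimates are immediate. For the third, note that $\|r\|_2\le\Lambda h\|\dot z\|_2$. The Cauchy–Schwarz inequality and $|\mu|\le2\Lambda$ give

$$\|c\|\Big(\int_0^T|\mu|^2dt\Big)^{1/2}\le2h\|\dot z\|_2\,\frac{\int_0^T|\mu|^2dt}{\int_0^T|\mu|\,dt}\le4\Lambda h\|\dot z\|_2.$$

Since $\|\tilde y-y\|_\infty\le M(\omega+\|d\|_1)$, it follows from (2.2) and (3.9) that

$$\|\tilde z(0)-z(0)\|\le M\omega,\qquad\|\dot{\tilde z}-\dot z\|\le Md+M(\omega+\|d\|_1)\|\dot z\|\quad\text{a.e.}$$

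Substituting (3.10) yields all the assertions. △

## 4 Strong Convergence of Discrete Optimal Solutions

The following notion is due to Mordukhovich [10]. We state it in terms of a $W^{1,2}$ ball; cf. [3, Definition 4.1]. It covers strong local minimizers.

**Definition 4.1 (intermediate local minimizers).** *A trajectory $\bar z$ of finite cost is an* intermediate local minimizer *(i.l.m.) if there is $\varepsilon>0$ such that $J[\bar z]\le J[z]$ for all trajectories $z$ with summable running cost and $\|z-\bar z\|_{1,2}\le2\varepsilon$.*

We use two assumptions on the data.

**(H1)** $\varphi\colon\mathbb R^n\to(-\infty,\infty]$ is l.s.c., and $\ell$ is finite and continuous.

**(H2)** For each bounded set of $z$ there is $M$ such that $|\ell(t,z,v)|\le M(1+\|v\|^2)$.

Fix any weight $\rho>0$ and define

$$L_k[z]:=h\sum_{j=0}^{k-1}\ell\Big(t_j,z_j,\frac{z_{j+1}-z_j}h\Big),\qquad J_k[z]:=\varphi\big(x(T)\big)+L_k[z]+\rho\|z-\bar z\|_{1,2}^2.$$

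Penalizing the distance to $\bar z$ follows [10, 3], where $\rho=1$. The discrete problem $(Q_k)$ is

$$\text{minimize }J_k[z]\quad\text{subject to}\quad z\in\mathcal Z_k,\quad\|z-\bar z\|_{1,2}\le\varepsilon,\quad\|\dot z\|_\infty\le R_k.$$

Its optimal value is denoted by $V_k$.

To choose $R_k$, let $\varpi(R,\cdot)$ be the modulus of continuity of $\ell$ on the convex compact set $\{t\in[0,T],\ \|z\|\le R,\ \|v\|\le R\}$. In this section we require

$$R_k\to\infty,\qquad\eta_k:=R_k^2\Lambda_kh_k\to0,\qquad\varpi(2R_k,\eta_k)\to0. \tag{4.1}$$

By (3.2), this holds whenever $R_k$ tends to infinity slowly enough. Neither $\Lambda_k$ nor $R_k$ depends on $\bar z$.

**Theorem 4.2 (strong convergence to intermediate local minimizers).** *Assume* (H1), (3.2) *and* (4.1).

(i) *Let $\bar z$ be an i.l.m., with $\varepsilon$ taken from Definition 4.1. Suppose that* (H2) *holds or that $\bar z$ is Lipschitzian. Then, for every $\rho>0$, problem $(Q_k)$ has optimal solutions for all large $k$. Every sequence $\bar z^k$ of optimal solutions satisfies $\|\bar z^k-\bar z\|_{1,2}\to0$, and $V_k\to J[\bar z]$.*

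(ii) *Conversely, let* (H2) *hold and let $\bar z$ be a trajectory of finite cost. If, for some $\varepsilon>0$ and every $\rho>0$, a sequence of optimal solutions to $(Q_k)$ converges to $\bar z$ in $W^{1,2}$, then $\bar z$ is an i.l.m.*

**Proof.** First note that, for discrete arcs $z^k$,

$$z^k\to z\ \text{ in }W^{1,2}\quad\Longrightarrow\quad L_k[z^k]\to L[z], \tag{4.2}$$

provided that (H2) holds or the $\dot z^k$ are uniformly bounded. Indeed, the integrands converge in measure and are uniformly integrable.

(i) The arcs $z^k$ of Theorem 3.1 are feasible for $(Q_k)$ when $k$ is large. They satisfy $x^k(T)=\bar x(T)$, so (4.2) gives

$$\limsup_{k\to\infty}V_k\le J[\bar z]. \tag{4.3}$$

The feasible pairs of discrete arcs and multipliers form a compact set, and $J_k$ is l.s.c. Hence optimal solutions $\bar z^k$ exist.

Apply Theorem 3.2 to $\bar z^k$, with $\mu$ the step function of its multipliers, and let $\tilde z^k$ be the resulting trajectory. By (3.7), $\|\tilde z^k-\bar z\|_{1,2}\le2\varepsilon$ for large $k$. Therefore $J[\tilde z^k]\ge J[\bar z]$.

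By (3.8), the arguments of $\ell$ in $L_k[\bar z^k]$ and in $L[\tilde z^k]$ differ by at most $M\eta_k$. For large $k$ they lie in the set defining $\varpi(2R_k,\cdot)$. This modulus is subadditive, so

$$|L_k[\bar z^k]-L[\tilde z^k]|\le M\varpi(2R_k,\eta_k)\to0.$$

The terminal costs of $\bar z^k$ and $\tilde z^k$ coincide. Consequently

$$V_k\ge J[\bar z]+\rho\|\bar z^k-\bar z\|_{1,2}^2-o(1).$$

Together with (4.3), this proves (i).

(ii) Let $z$ be a trajectory with $\|z-\bar z\|_{1,2}<\varepsilon$. The assumed convergence, (4.2), and the lower semicontinuity of $\varphi$ give $J[\bar z]\le\liminf V_k$. Theorem 3.1 applied to $z$ gives $\limsup V_k\le J[z]+\rho\|z-\bar z\|_{1,2}^2$. Letting $\rho\downarrow0$ yields $J[\bar z]\le J[z]$. △

Assertion (i) and its proof remain valid if the constraint $z(0)=\bar z(0)$, which is used in the proof of [3, Theorem 4.6], is added to $(Q_k)$. We now explain the role of the assumptions on $\ell$.

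**Example 4.3 (growth and continuity of the running cost).** Let $n=m=T=1$, $x_0=-1$ and $\varphi=0$, and impose $z(0)=\bar z(0)$ in the discrete problems.

(a) Adapting Manià's example [9], take $\bar z(t)=(-1,1,t^{2/3})$ and

$$\ell=\big[(b^3-t^2)^2+(27t\dot b^3-8)^2\big]\dot b^{16}.$$

Then $J[\bar z]=0$, so $\bar z$ is a global minimizer. Interpolating a fixed Lipschitzian trajectory near $\bar z$ shows that $V_k$ is bounded.

Suppose that discrete arcs $b^k$ with $b^k(0)=0$ converge uniformly to $\bar b$. The first positive node $\tau$ with $b^k(\tau)>\tau^{2/3}/2$ tends to $0$. On every cell in $[0,\tau]$ the discretized bracket is at least $t^4/M$; use its second term on $I_0$ and its first term elsewhere. Hölder's inequality gives

$$\tau^{2/3}/2\le\int_0^\tau|\dot b^k|\,dt\le M\,L_k[z^k]^{1/16}\,\tau^{11/16}.$$

Thus $L_k[z^k]\ge\tau^{-1/3}/M\to\infty$, and optimal solutions cannot converge to $\bar z$. The argument applies equally to unrestricted Euler trajectories, so some growth or boundedness condition is tacitly needed in [3] as well.

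(b) Take $\bar z=(-1,1,0)$. Let $\ell=-3\rho$ if $(b,\dot b)=(0,1)$, and $\ell=0$ otherwise. This $\ell$ is l.s.c. and is continuous near $(\bar z,\dot{\bar z})$. Every trajectory has cost $0$, because $\dot b=0$ a.e. on $\{b=0\}$. A discrete sawtooth $b$ with slopes $1,-1$ on an interval of small length $\tau$ has $J_k=-\rho\tau/2$. On the other hand, $J_k\to0$ along any sequence converging strongly to $\bar z$. Hence continuity of $\ell$ only along the minimizer does not suffice in Theorem 4.2.

## 5 Sharp Rates of Convergence

For error estimates we strengthen (H2) as follows.

**(H3)** For each bounded set of $z,z'$ there is $M$ such that, with $K:=1+\|v\|+\|v'\|$,

$$|\ell(t,z,v)-\ell(t',z',v')|\le MK\|v-v'\|+MK^2\big(|t-t'|+\|z-z'\|\big).$$

Condition (4.1) is no longer needed, and the velocity bound may be omitted altogether.

**Theorem 5.1 (error estimates).** *Assume* (H1), (H3) *and* (3.2), *let $\rho>0$, and let $R_k\in(0,\infty]$ tend to $\infty$. Let $\bar z$ be an i.l.m. whose derivative has bounded variation, with $\varepsilon$ taken from Definition 4.1. Then for large $k$ problem $(Q_k)$ has optimal solutions, and all of them satisfy*

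$$\|\bar z^k-\bar z\|_{1,2}\le M\delta_k,\qquad|V_k-J[\bar z]|\le M\delta_k^2, \tag{5.1}$$

*where $\delta_k:=\Lambda_k^{-1/2}+\Lambda_kh_k$. In particular, $\Lambda_k=h_k^{-2/3}$ gives $\delta_k=2h_k^{1/3}$. If PLICQ holds along $\bar z$, then* (5.1) *holds with $\delta_k:=h_k^{1/2}$.*

Step multipliers in Theorem 3.2 give only $\|r\|_1\le M\Lambda h$, which is too weak for (5.1). To do better, we estimate how fast the cone of active normals can turn, even where it degenerates.

For $u\in\mathbb R^{nm}$ define the augmented normals

$$\hat u_i:=(u_i,\Lambda^{-1}e_i)\in\mathbb R^{n+m},$$

where $e_i$ are the coordinate vectors of $\mathbb R^m$. They are always linearly independent. For $S\subset\{1,\ldots,m\}$ let $\Pi_S(u)$ be the orthogonal projector onto $\operatorname{span}\{\hat u_i\mid i\in S\}$. Along an absolutely continuous arc $u(\cdot)$ put

$$\Gamma(t):=\sum_S\Big\|\frac d{dt}\Pi_S(u(t))\Big\|.$$

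Bounding a variation by counting intervals of monotonicity is a standard device of semialgebraic geometry; see [5] for semialgebraic length bounds for sweeping processes. The next lemma extends such a bound from straight lines to arcs that are only nearly straight.

**Lemma 5.2 (variation of projectors).** *There is $M=M(n,m)$ such that, for every absolutely continuous $u(\cdot)$, every interval $I$ and every $a\in\mathbb R^{nm}$,*

$$\int_I\Gamma\,dt\le M\Big(1+\Lambda\int_I\|\dot u-a\|\,dt\Big).$$

**Proof.** Fix $S\ne\emptyset$ and let $B$ be the matrix with columns $\hat u_i$, $i\in S$. Then $\Pi_S=BB^+$, where $B^+:=(B^\top B)^{-1}B^\top$ and $\|B^+\|\le\Lambda$. The differential of $\Pi_S$ is $X+X^\top$ with $X=(\mathrm{Id}-\Pi_S)(dB)B^+$. So every entry $f$ of $\Pi_S$ is smooth, bounded by $1$, and $2\Lambda$-Lipschitz in $u$.

On any line, $f$ is a quotient of polynomials of degree at most $2m$ with positive denominator. It therefore has at most $4m$ intervals of monotonicity there. Hence the total variation of $\tau\mapsto f(u+\tau a)$ on $(-\infty,0]$ equals

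$$\Psi(u):=\sup_{\tau_0\le\cdots\le\tau_{4m}\le0}\ \sum_{l=1}^{4m}\big|f(u+\tau_la)-f(u+\tau_{l-1}a)\big|.$$

This formula shows that $0\le\Psi\le8m$ and that $\Psi$ is $16m\Lambda$-Lipschitz. Being a total variation, $\Psi$ has the derivative $|Df(u)a|$ in the direction $a$. Consequently, for a.e. $t$,

$$\frac d{dt}\Psi(u(t))\ge|Df(u(t))a|-16m\Lambda\|\dot u-a\|\ge\Big|\frac d{dt}f(u(t))\Big|-(16m+2)\Lambda\|\dot u-a\|.$$

Integrate over $I$ and sum over all entries and all $S$. △

**Lemma 5.3 (multipliers with small residual).** *Let $\dot{\bar z}$ have bounded variation and let $k$ be large. Every $z\in\mathcal Z_k$ with $E:=\|z-\bar z\|_{1,2}\le\varepsilon$ admits a compatible $\mu$ whose residual satisfies*

$$\|r\|_1\le Mh\big(\sqrt\Lambda+\Lambda E\big).$$

**Proof.** Divide $[0,T]$ into $\nu:=\lceil\sqrt\Lambda\,\rceil$ equal intervals. On each of them apply Lemma 5.2, with $a$ the mean of $\dot{\bar u}$ over that interval. Summation gives

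$$\int_0^T\Gamma\,dt\le M\Big(\nu+\Lambda\|\dot u-\dot{\bar u}\|_1+\frac{\Lambda T}\nu\operatorname{var}(\dot{\bar u})\Big)\le M\big(\sqrt\Lambda+\Lambda E\big). \tag{5.2}$$

On the cells where $\|\dot z\|>2\|\dot{\bar z}\|_\infty$ take $\mu:=\lambda_j$. There $\|\dot z\|\le2\|\dot z-\dot{\bar z}\|$, so these cells contribute at most $M\Lambda hE$ to $\|r\|_1$.

On any other cell $I_j$ put

$$K(t):=\operatorname{cone}\{\hat u_i(t)\mid\lambda_{ji}>0\},\qquad p:=\sum_i\lambda_{ji}\hat u_i(t_j)=(-\dot x,\lambda_j/\Lambda)\in K(t_j).$$

Here $\|p\|\le M$. Let $\pi(t)=\sum_i\mu_i(t)\hat u_i(t)$ be the projection of $p$ onto $K(t)$. The coefficient vector $\mu(t)\ge0$ is unique and continuous, it vanishes in the components where $\lambda_j$ does, and

$$\pi(t)-p=\big(r(t),(\mu(t)-\lambda_j)/\Lambda\big).$$

Comparison with the point $\sum_i\lambda_{ji}\hat u_i(t)\in K(t)$ shows that $\zeta(t):=\|\pi(t)-p\|\le h|\lambda_j|\,\|\dot z\|$. This is the bound on $r$ required in (3.6). It also gives $\|\mu-\lambda_j\|\le M\Lambda h|\lambda_j|$, so $\mu$ is compatible for large $k$.

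The function $\zeta=\operatorname{dist}(p;K(\cdot))$ is Lipschitzian on $I_j$, because $\mu$ is bounded. Fix $t$ and let $S:=\{i\mid\mu_i(t)>0\}$. For $t'$ near $t$, the vector $\Pi_S(u(t'))\pi(t)$ has positive coefficients in the basis $\{\hat u_i(t')\mid i\in S\}$, by continuity. It thus belongs to $K(t')$. Since $\|\pi(t)\|\le\|p\|$, we obtain

$$\zeta(t')\le\zeta(t)+\|p\|\,\|\Pi_S(u(t'))-\Pi_S(u(t))\|.$$

Hence $\dot\zeta\le M\Gamma$ a.e. As $\zeta(t_j)=0$, it follows that $\|r\|\le\zeta\le M\int_{I_j}\Gamma\,dt$ on $I_j$. These cells therefore contribute at most $Mh\int_0^T\Gamma\,dt$, and (5.2) completes the proof. △

**Proof of Theorem 5.1.** Existence follows as in Theorem 4.2. Write $\delta=\delta_k$. For both choices of $\delta$ we have $h\le\delta^2$ when $k$ is large. For $z$ feasible in $(Q_k)$ and $E:=\|z-\bar z\|_{1,2}$,

$$\omega=h\|\dot z\|_\infty\le h\|\dot{\bar z}\|_\infty+\sqrt h\,E\le M(\delta^2+\delta E). \tag{5.3}$$

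Let $z'$ be any arc with $\|z'-\bar z\|_{1,2}\le2\varepsilon$. Use (H3) together with the pointwise bound $1+\|\dot z\|+\|\dot z'\|\le M+2\|\dot z-\dot{\bar z}\|+\|\dot z-\dot z'\|$. This gives

$$|L_k[z]-L[z']|\le M\big(h+\omega+\|z-z'\|_{1,1}+E\|z-z'\|_{1,2}+\|z-z'\|_{1,2}^2\big). \tag{5.4}$$

The arcs $z^k$ of Theorem 3.1 are uniformly Lipschitzian and satisfy $\|z^k-\bar z\|_{1,1}\le M\delta^2$. Hence also $\|z^k-\bar z\|_{1,2}^2\le M\delta^2$. Taking $z=z^k$ and $z'=\bar z$ in (5.4), we get

$$V_k\le J[\bar z]+M\delta^2. \tag{5.5}$$

Now let $z=\bar z^k$ be optimal, and consider first $\delta=\Lambda^{-1/2}+\Lambda h$. Apply Theorem 3.2 with $\mu$ from Lemma 5.3. Since $h\sqrt\Lambda=\Lambda^{-1/2}\cdot\Lambda h\le\delta^2$, estimates (3.7) and (5.3) yield

$$\|\tilde z-z\|_{1,1}\le M(\delta^2+\delta E),\qquad\|\tilde z-z\|_{1,2}\le M\delta. \tag{5.6}$$

Thus $J[\tilde z]\ge J[\bar z]$ for large $k$. From $\tilde x(T)=x(T)$ and (5.4) with $z'=\tilde z$ we obtain

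$$V_k\ge J[\bar z]+\rho E^2-M(\delta^2+\delta E). \tag{5.7}$$

Inequalities (5.5) and (5.7) imply $E\le M\delta$, and then $|V_k-J[\bar z]|\le M\delta^2$.

Finally, let PLICQ hold along $\bar z$. We already know that $\bar z^k\to\bar z$ uniformly. Lemma 2.1 therefore gives $|\lambda_j|\le\kappa\|\dot{\bar x}^k\|$ on every cell when $k$ is large. The last assertion of Theorem 3.2 and (5.3) now yield (5.6) with $\delta=\sqrt h$. The rest of the argument is unchanged. △

The next three examples show that these estimates cannot be improved. In all of them $T=1$, $\varphi=0$, the assumptions of Theorem 5.1 hold, and the data do not depend on $\Lambda_k$. We keep the notation $E=\|z-\bar z\|_{1,2}$.

**Example 5.4 (the term $\Lambda^{-1/2}$).** Let $n=m=2$, $\ell=0$, $\theta:=t-\frac12$, and

$$\bar u_1=(\cos\theta,\sin\theta),\qquad\bar u_2=(-\cos\theta,\sin\theta),\qquad\bar x=(0,-|\theta|),\qquad\bar b_i=\langle\bar u_i,\bar x\rangle.$$

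This is a trajectory, with $\bar\lambda_1=\bar\lambda_2=1/(2|\sin\theta|)$. Put $\tau:=1/(8\Lambda)$. We claim that $E^2>\tau/16$ for all $z\in\mathcal Z_k$ when $k$ is large.

Suppose not. Then each of the intervals $(\frac12-\tau,\frac12)$ and $(\frac12,\frac12+\tau)$ contains a point where $\|\dot x-\dot{\bar x}\|\le\frac14$. Let $I_j$ and $I_{j'}$ be the corresponding cells, so that $|t_{j'}-t_j|\le3\tau$. With $D_j:=\det(u_{j1},u_{j2})$ we have $\det(u_{j1},-\dot x)=\lambda_{j2}D_j$ on $I_j$, and likewise on $I_{j'}$.

Both $u_{j1}$ and $u_{j'1}$ are close to $(1,0)$. Hence $\lambda_{j2}D_j\le-\frac12$ and $\lambda_{j'2}D_{j'}\ge\frac12$, so $D_{j'}-D_j\ge1/\Lambda=8\tau$. On the other hand,

$$D_{j'}-D_j\le\sqrt2\,\|u_{j'}-u_j\|\le\sqrt2\big(3\sqrt2\,\tau+\sqrt{3\tau}\,E\big)<7\tau.$$

This contradiction shows that $\|\bar z^k-\bar z\|_{1,2}\ge(128\Lambda)^{-1/2}$ and $V_k-J[\bar z]\ge\rho/(128\Lambda)$.

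**Example 5.5 (the term $\Lambda h$).** Let $n=3$, $m=2$ and $x_0=0$. For $v,p\in\mathbb R^3$ put

$$g(v,p):=\frac{\langle v,p\rangle}{\max\{\|v\|,\|p\|\}}+\max\{\|p\|-\|v\|,0\},\qquad g(0,0):=0.$$

This function is positively homogeneous and locally Lipschitzian off the origin, hence Lipschitzian. It satisfies $g(0,p)=\|p\|$. For $v\ne0$ it satisfies $g(v,p)\ge\langle v,p\rangle/\|v\|$, with equality if $\|p\|\le\|v\|$. Let $\chi(t):=t(1-t)$. For every absolutely continuous $a(\cdot)$ and measurable $\xi(\cdot)\ge0$ we therefore have

$$\int_0^1\big[\chi\,g(\xi a,\dot a)+\dot\chi\,\|a\|\big]dt\ge\int_0^1\frac d{dt}\big(\chi\|a\|\big)dt=0. \tag{5.8}$$

Take the running cost

$$\ell:=\chi(t)\,g\big(\dot x\times u_1,\ \dot u_1\times u_2+u_1\times\dot u_2\big)+\dot\chi(t)\,\|u_1\times u_2\|.$$

Along a trajectory, $\dot x\times u_1=\lambda_2a$ with $a:=u_1\times u_2$. Thus $J\ge0$ by (5.8). The constant trajectory $\bar x=0$, $\bar u_1=-\bar u_2=e_3$, $\bar b=0$ has cost $0$ and is a global minimizer.

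Let $z$ be feasible for $(Q_k)$. On $I_j$ its discrete integrand is the value at $t_j+$ of the bracket in (5.8), with $a=u_1\times u_2$ and $\xi=\lambda_{j2}$. Replacing $t_j$ by $t\in I_j$ changes this value by at most $Mh(\Lambda\|\dot z\|+\|\dot z\|^2+\|a(t_j)\|)$. Since $\|\dot z\|_2\le E\le\varepsilon$ and $\|a\|_\infty\le ME$, we get

$$J_k[z]\ge L_k[z]\ge-M\Lambda hE. \tag{5.9}$$

Next, let $\alpha:=\Lambda h/2$ and $\theta\in(0,1)$. Consider the discrete trajectory with zero slacks and

$$u_{j1}=e_3,\qquad u_{j2}=\theta h\,(\cos j\alpha,\sin j\alpha,0)-\sqrt{1-\theta^2h^2}\,e_3,\qquad\lambda_j=\frac\Lambda2\big(\sqrt{1-\theta^2h^2},\,1\big).$$

Both $E$ and $\|\dot z\|_\infty$ are at most $M\theta\alpha$, with $M$ independent of $\theta$. So it is feasible for large $k$. The arguments of $g$ are $v=\Lambda a(t_j)/2$ and $p=(a(t_{j+1})-a(t_j))/h$. They satisfy $\|p\|\le\theta\alpha=\|v\|$, whence $g(v,p)=-\theta(1-\cos\alpha)$. Since $h\sum_j\chi(t_j)\to\frac16$, $h\sum_j\dot\chi(t_j)=h$, and $h=o(\alpha)$, we find

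$$V_k\le-\big(\tfrac1{12}-o(1)\big)\theta\alpha^2+M\rho\,\theta^2\alpha^2.$$

A small fixed $\theta$ gives $V_k\le-(\Lambda h)^2/M$. By (5.9), every optimal solution then satisfies $\|\bar z^k-\bar z\|_{1,2}\ge\Lambda h/M$.

Note that $\max\{\Lambda^{-1/2},\Lambda h\}\ge h^{1/3}$. Thus, for every sequence $\Lambda_k$ satisfying (3.2) and every large $k$, the error in one of these two problems is at least $h_k^{1/3}/M$.

**Example 5.6 (the order $h^{1/2}$ under PLICQ).** Let $n=m=1$, $\ell=0$, $\bar u=1$, and $\bar x=\bar b=-\max\{t-\frac12,0\}$. For odd $k$ the jump of $\dot{\bar x}$ lies at the midpoint of a cell. Hence $E^2\ge h/4$ for every discrete arc.

## 6 The Unrestricted Euler Scheme

Let $(P_k)$ be the problem of minimizing $J_k$ over all $z\in\mathcal E_k$ with $\|z-\bar z\|_{1,2}\le\varepsilon$. For $\rho=1$ this is the discrete problem of [3], apart from the form of the localization, the initial term in the penalty, and the normalization of $u$ at the last node. Without PLICQ its feasible set need not be closed [3, Example 4.5], so we consider almost optimal solutions. Limits of Euler trajectories may then violate (1.2), but they can still be approximated by trajectories.

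**Lemma 6.1 (limits of Euler trajectories).** *Suppose that $z^k\in\mathcal E_k$ converge weakly in $W^{1,2}$ to $z$ along a subsequence. Then $z$ is a strong $W^{1,2}$ limit of trajectories with terminal state $x(T)$.*

**Proof.** The arcs $z^k$ and the step functions of their nodal values converge uniformly to $z$. So $\|u_i\|\equiv1$ and $s:=s(z)\ge0$. If $x$ is constant, then $z$ is itself a trajectory. Assume that it is not.

Let $D$ be the set of $t$ at which PLICQ fails at $z(t)$. It is closed by Lemma 2.1. On a compact interval disjoint from $D$, the same lemma bounds the step multipliers of $z^k$ in $L^2$, and any weak limit of them satisfies (2.1). Hence (2.1) holds a.e. off $D$ with some measurable $\lambda$. On $D$ choose a measurable $\mu\ge0$ with $|\mu|=1$, $\sum_i\mu_iu_i=0$ and $\mu_is_i=0$.

For a smooth $q\colon[0,T]\to\mathbb R^n$ and a small $\beta>0$ put

$$w_i:=u_i+\beta q,\qquad\lambda':=\frac\lambda{1+\beta|\lambda|}\ \text{ off }D,\qquad\lambda':=\frac\mu\beta\ \text{ on }D.$$

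As in (3.5), $\sum_i\lambda_i'w_i$ is a.e. a convex combination of $-\dot x$ and $q$. Define $x'(t):=x_0-\int_0^t\sum_i\lambda_i'w_i\,d\tau$. Then $(x',w,s)$ is admissible, and $\|\dot x'-\dot x\|_2\le\|q+\dot x\|_2$.

Choosing first $q$ and then $\beta$, we obtain admissible arcs converging to $(x,u,s)$ in $W^{1,2}$. Lemma 2.2 with $\vartheta_k(t)=t$ corrects their endpoints and preserves admissibility. It remains to apply $\Phi$. △

**Theorem 6.2 (Euler approximations for semiconvex costs).** *Assume* (H1) *and* (H2), *and let $\bar z$ be an i.l.m., with $\varepsilon$ taken from Definition 4.1. Suppose that for some $\sigma\in[0,\rho)$ all the functions $\ell(t,z,\cdot)+\sigma\|\cdot\|^2$ are convex. Then $\inf(P_k)\to J[\bar z]$. Moreover, any feasible $z^k$ with $J_k[z^k]-\inf(P_k)\to0$ converge to $\bar z$ in $W^{1,2}$.*

**Proof.** Theorem 3.1 and (4.2) give $\limsup_k\inf(P_k)\le J[\bar z]$. For large $k$ the infimum is finite, because $J_k$ is l.s.c. and the feasible set is bounded.

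Fix $\sigma'\in(\sigma,\rho)$. Convexity and local boundedness imply $\ell+\sigma\|v\|^2\ge-M(1+\|v\|)$ on bounded sets of $z$. So $G:=\ell+\sigma'\|v\|^2$ is continuous, convex in $v$, and bounded below on such sets. For an integrand with these properties, $\int_0^TG(\xi(t),v(t))\,dt$ is sequentially l.s.c. under uniform convergence of $\xi$ and weak $L^2$ convergence of $v$; see [8].

Take any feasible $z^k$ and any subsequence converging weakly to some $z$. Apply the quoted result with $\xi^k=(t_j,z_j^k)$ on $I_j$. Since $\varphi$ is l.s.c. and $\|z-\bar z\|_{1,2}^2-\|\dot z\|_2^2$ is weakly continuous in $z$, we get along this subsequence

$$\liminf_{k\to\infty}\Big(J_k[z^k]-(\rho-\sigma')\|z^k-\bar z\|_{1,2}^2\Big)\ge\varphi\big(x(T)\big)+L[z].$$

We have $\|z-\bar z\|_{1,2}\le\varepsilon$, and $L$ is strongly continuous by (H2). Lemma 6.1 and the local optimality of $\bar z$ therefore show that the right side is at least $J[\bar z]$. Every subsequence has a weakly convergent subsequence, so the lower bound $J[\bar z]$ holds for the whole sequence. Applying it to almost optimal $z^k$ proves both assertions. △

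The last example shows that the threshold for $\rho$ cannot be lowered, and that Theorem 4.2 fails for the unrestricted scheme.

**Example 6.3 (failure of the Euler scheme).** Let $n=m=T=1$, $x_0=0$, $\varphi=0$, $\sigma>\rho$, and

$$\ell=(\dot b+1)^2+\sigma(\dot b^2-\dot x^2).$$

Then $\ell+\sigma\|v\|^2$ is convex in $v$, and PLICQ holds automatically. Along any trajectory, $u$ is constant and equal to $\pm1$. We have $\dot x=0$ a.e. where $s>0$, and $|\dot x|=|\dot b|$ a.e. where $s=0$. So $J\ge0$, and $\bar z(t)=(-t,1,-t)$ is a global minimizer with cost $0$.

Keep $u=1$ and $b=-t$. Let $\dot x$ alternate between $-2$ and $0$ on an even number of cells filling $[0,\tau_k]$, where $\tau_k\to\tau:=\min\{1,\varepsilon^2\}/2$, and put $x=\bar x$ afterwards. The slack vanishes at the start of each moving step, so this arc is feasible for $(P_k)$ when $k$ is large. Its cost is $J_k=(\rho-\sigma)\tau_k$. Hence $\limsup_k\inf(P_k)<0$, and by (4.2) no almost optimal sequence converges strongly to $\bar z$. These arcs violate the first condition in (3.3). By Theorem 5.1, the optimal solutions of $(Q_k)$ for the same problem converge at the rate $O(h^{1/2})$.

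## 7 Concluding Remarks

For continuous running costs of quadratic growth and l.s.c. terminal costs, convergence of the optimal solutions of $(Q_k)$ for all penalty weights characterizes the intermediate local minimizers of $(P)$. Under the hypotheses of Theorem 5.1, PLICQ affects only the order of convergence, raising it from $1/3$ to $1/2$.

Two limitations should be noted. As in [3], the discrete costs involve the reference minimizer, so the estimates concern the penalized problems. Also, the proofs rely on the freedom to vary the normals, including their initial values, and so they do not cover additional control constraints.

Each $(Q_k)$ is a finite-dimensional program with complementarity constraints. A natural next step is to pass to the limit in its stationarity conditions when PLICQ fails and endpoint constraints are present.
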